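# Sharp Scaling Limits of Column-Distributed ADMM for the LASSO

Claude

*Autonomous unpublished manuscript*

***Abstract*—Peng, Yan and Yin observed that distributed ADMM takes more iterations on the LASSO as the columns are spread over more nodes. We determine how much of this growth can be removed by the choice of penalty parameters alone. Consider unrelaxed ADMM with exact local solves on $N$ blocks of full column rank. Let $\sigma\ge2$ bound the overlap of the blocks, let $\mu\le1/2$ be a quadratic growth constant, and let the largest penalty be at most $\Gamma$ times the smallest. When $N$ is at least a large constant times $\sigma$, the optimal worst-case number of iterations per digit, at high accuracy, is $\Theta\big(\sqrt{(\sigma+N/\Gamma)/\mu}\big)$. The lower bound holds even for penalties chosen with full knowledge of the data. The upper bound is attained by alternating between two penalties, and it holds for the square loss with any block separable convex regularizer. Thus the best constant penalty pays a factor of order $\sqrt{N/\sigma}$, which alternation removes.**

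***Keywords*—sparse optimization, LASSO, distributed computing, ADMM, penalty schedules, lower bounds**

## I. Introduction

When a sparse regression problem has too many features for one machine, its columns are divided among $N$ nodes. Adding nodes makes each iteration cheaper, but this saves time only if the number of iterations stays under control. Peng, Yan and Yin [1] found experimentally that it does not for the distributed ADMM of Boyd et al. [2], whose iteration count grew linearly in $N$. This finding supports their conclusion that distributed FISTA and their greedy method GRock are more scalable.

This paper asks how far that conclusion can be turned into a theorem. The answer depends on the range $\Gamma$ of the penalty parameters. Let $\sigma$ bound the overlap of the blocks and let $\mu$ be a quadratic growth constant. Under the assumptions of Theorem V.1, which include exact local solves and large $N/\sigma$, the optimal worst-case iteration count for a small relative error $\varepsilon$ is

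$$\Theta\left(\sqrt{\frac{\sigma+N/\Gamma}{\mu}}\;\log\frac1\varepsilon\right).$$

The result has two parts. In the first, we construct LASSO instances on which no penalty sequence of range $\Gamma$ does better. For constant penalties this confirms that the count must grow, although the sharp exponent of $N$ is $1/2$. In the second, we attain the bound by alternating between a small and a large penalty. With $\Gamma$ of order $N/\sigma$, unmodified ADMM needs $O(\sqrt{\sigma/\mu})$ iterations per digit. This is the accelerated rate, and it does not involve $N$.

For a constant penalty, rates governed by the square root of a condition number are well known, as are examples showing their tightness [3], [4]. Our case $\Gamma=1$ is in line with them. Adaptive rules [5]–[7] obtain their convergence guarantees by making the penalty changes finite in number or summable. We show that a bounded total change cannot improve the worst-case cost per digit.

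Another line of work changes the algorithm. CoCoA and its accelerated version [8], [9] use essentially our parameter $\sigma$, and proximal Jacobi ADMM [10] uses a different splitting. Wu and Wang [11] relate CoCoA with the conservative choice $\sigma=N$ to ADMM with a constant penalty. Cycling through parameters is classical for linear systems [12], and it also accelerates gradient descent [13]. We know of no earlier bound, upper or lower, that gives the above trade-off between $N$ and $\Gamma$.

Two consecutive iterations of our schedule resemble one step of the Arrow–Hurwicz method [14]. Rates of order $1/k$ for that method are proved for certain games in [15] and reported for bounded saddle problems in [16]. We do not use these results. Our upper bound uses a noncausal multiplier of the kind introduced by Zames and Falb [17]. The $\sqrt{\sigma/\mu}$ part of our lower bound is the classical Chebyshev argument [18].

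## II. Problem formulation and distributed ADMM

We consider the column block distribution $A=[A_1\ \cdots\ A_N]\in\mathbb R^{m\times n}$, called scenario b in [1], and the problem

$$\min_x\ F(x)=g(x)+\tfrac12\|Ax-b\|^2,\qquad g(x)=\sum_{j=1}^Ng_j(x_j).\tag{1}$$

The LASSO has $g=\lambda\|\cdot\|_1$. Throughout, each $g_j$ is closed, proper and convex, each $A_j$ has full column rank, and a minimizer $x^*$ exists. The matrix $A$ itself may be wide. Write $F^*=F(x^*)$ and $y^*=Ax^*-b$.

Let $H=A^\top A$, $D=\operatorname{diag}(A_1^\top A_1,\dots,A_N^\top A_N)$ and $\|x\|_D^2=x^\top Dx$. We let $\sigma$ be any number with

$$H\preceq\sigma D.\tag{2}$$

The least such number lies in $[1,N]$, and it equals 1 for mutually orthogonal blocks. It is the whole-block analogue of the block spectral radius in [1]. For linear rates we also assume that, on a level set of $F$,

$$F(x)-F^*\ge\tfrac\mu2\|x-x^*\|_D^2.\tag{3}$$

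Every LASSO with $\lambda>0$ and a unique solution satisfies (3) on each level set for some $\mu>0$ [19].

Splitting the blocks further keeps the eigenvalues of $D$ between their previous extremes. Hence, for a fixed dataset, one pair $(\sigma,\mu)$ serves all refinements of a given partition.

The method of [2, Sec. 8.3] introduces the constraints $A_jx_j=z_j$ and writes the loss as $\frac12\|\sum_jz_j-b\|^2$. The $N$ unscaled multipliers share a common value $y$. Solving the $z$-subproblem in closed form gives Algorithm 1. ADMM on the consensus form of the Lagrange dual, with reciprocal penalties, is the same iteration (cf. [20]).

> **Algorithm 1** Distributed ADMM with penalties $\rho_1,\rho_2,\ldots>0$
>
> 1: choose $x^0,y^0$, and define $z^0$ by the formula in step 5;
>
> 2: **for** $k=1,2,\dots$ **do**
>
> 3: $\quad x_j^k\leftarrow\arg\min_{x_j}\ g_j(x_j)+\langle y^{k-1},A_jx_j\rangle+\frac{\rho_k}2\|A_jx_j-z_j^{k-1}\|^2$ on node $j$;
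>
> 4: $\quad y^k\leftarrow\big(Ny^{k-1}+\rho_k(Ax^k-b)\big)/(N+\rho_k)$, using one all-reduce;
>
> 5: $\quad z_j^k\leftarrow A_jx_j^k-(Ax^k-b-y^k)/N$ on node $j$;
>
> 6: **end for**

The *residual start* takes $y^0=Ax^0-b$. We also consider the *zero start* $x^0=0$, $y^0=0$, $z^0=0$, for which the formula in step 5 holds only from $k=1$ on.

Put $s_k=\rho_k/N$ and $t_k=1/s_k$. For some $u^k\in\partial g(x^k)$, the iterates satisfy

$$\begin{aligned}
&ND(x^k-x^{k-1})+A^\top(Ax^{k-1}-b-y^{k-1})+t_k(A^\top y^{k-1}+u^k)=0,\\
&(1+s_k)y^k=y^{k-1}+s_k(Ax^k-b).
\end{aligned}\tag{4}$$

For the zero start, the first equation holds for $k\ge2$.

These equations show where $N$ enters. The primal step size is $1/\rho_k$, while $y$ moves toward the current residual by the fraction $\rho_k/(N+\rho_k)$. The product of the two is less than $1/N$. A small penalty takes a long step along an outdated residual, and a large one updates the residual but hardly moves $x$.

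## III. Part I: lower bounds for all penalty rules

A penalty sequence has *range* $\Gamma$ if $\rho_i\le\Gamma\rho_k$ for all $i,k$. More generally, it has *type* $(\Gamma,V)$ if there are positive numbers $\bar\rho_k$ with

$$\bar\rho_k\le\rho_k\le\Gamma\bar\rho_k,\qquad\sum_{k\ge2}\max\{0,\log(\bar\rho_{k-1}/\bar\rho_k)\}\le V.$$

A sequence of range $\Gamma$ has type $(\Gamma,0)$, and a nondecreasing sequence has type $(1,0)$. An adaptive rule whose safeguard bounds the total decrease of $\log\rho_k$ by $V$ has type $(1,V)$.

### A. Example: any LASSO from the zero start

The dependence on $N$ is already visible on an arbitrary dataset.

**Proposition III.1.** *Apply Algorithm 1 from the zero start to a LASSO with $b\ne0$.*

*(a) If all $\rho_k\le\rho$, then $x^k=0$ whenever $k\rho\|A^\top b\|_\infty\le\lambda N$.*

*(b) If the penalties have range $\Gamma$ and $\|Ax^k-Ax^*\|\le\frac12\|Ax^*\|$, then*

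$$k^2\ge\frac{N}{6\sigma\Gamma}\cdot\frac{\|Ax^*\|}{\|b\|}.$$

Part (a) gives linear growth in $N$ when the penalty is not retuned, which is consistent with the experiments in [1]. Part (b) shows that square-root growth survives any tuning of a constant penalty.

### B. Example: a LASSO on which every digit is expensive

The next lemma limits how fast the linear part of (4) can amplify a vector. Through polynomial approximation, it also limits how fast the iteration can contract.

**Lemma III.2.** *Let the penalties have type $(\Gamma,V)$, and let $L$ be a linear map on a real or complex normed space with $\|L\|\le\eta$. Suppose that $w^0=0$ and*

$$x^i=(I-L)x^{i-1}-(t_i-1)Lw^{i-1}+\phi_i,\qquad(1+s_i)w^i=w^{i-1}+s_ix^i.$$

*Then $\|x^k\|\le e^{V+3k\sqrt{\eta\Gamma}}\big(\|x^0\|+\sum_{i\le k}\|\phi_i\|\big)$.*

**Theorem III.3.** *Let $0<\mu\le\frac12$, $2\le\sigma\le N/2$, $\Gamma\ge1$, $V\ge0$, $\lambda\ge0$ and $k\ge1$. There is a LASSO with parameter $\lambda$, with $2(k+1)$ columns per node, $D=I$ and $\mu I\preceq H\preceq\sigma I$, that has the following property. From the residual start at $x^0=0$, every penalty sequence of type $(\Gamma,V)$ gives*

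$$\min_{i\le k}\frac{\|x^i-x^*\|}{\|x^*\|}\ge10^{-5}\exp\left(-V-58k\sqrt{\frac{\mu}{\sigma+N/\Gamma}}\right).$$

One instance works for all these sequences, so the bound also covers rules that inspect the data or know $x^*$. In the construction, $\|b\|$ is large relative to $\lambda$. The proofs for this section and the next are in the supplementary material below.

## IV. Part II: alternating penalties

One iteration cannot both take a long step and update the residual, but two consecutive iterations can share these tasks. Given $0<\mu\le\sigma$ and $\Gamma\ge1$, we set

$$\rho_k=\sqrt{\mu N/\Gamma}\quad(k\text{ odd}),\qquad\rho_k=\sqrt{\mu N\Gamma}\quad(k\text{ even}).\tag{5}$$

We measure the error by

$$e_k^2=\|x^k-x^*\|_D^2+\mu^{-1}\|y^k-y^*\|^2.$$

From here on, $c$ and $C$ denote positive absolute constants whose values may change from line to line.

The usual Lyapunov function of ADMM depends on the penalty, so its inequalities do not telescope under (5). We instead compare each iterate with a weighted average of past and future iterates. The weights are chosen so that the resulting error term vanishes at low frequencies.

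**Lemma IV.1.** *There is an absolute constant $c_0\in(0,\frac12]$ such that the following holds whenever $\sigma\Gamma\le c_0N$. For any $x^0,y^0$, schedule (5) gives $e_{2i}\le Ce_0$ for all $i$. Moreover, there are points $\hat x_i$ with*

$$\sum_{i\ge1}\left[\frac{F(\hat x_i)-F^*+\|y^{2i}-y^*\|^2}{\mu}+\|x^{2i}-\hat x_i\|_D^2\right]\le C\sqrt{\frac N{\mu\Gamma}}\;e_0^2.\tag{6}$$

The lemma does not use (3). With that condition it yields a linear rate.

**Theorem IV.2.** *Let $\sigma\Gamma\le c_0N$, and assume that (3) holds whenever $F(x)-F^*\le\mu e_0^2/4$. Then schedule (5) gives, for every even $k$,*

$$e_k\le C\exp\left(-ck\sqrt{\mu\Gamma/N}\right)e_0.$$

*For the residual start it suffices that (3) hold on $\{F\le F(x^0)\}$, and $e_0^2\le(1+\sigma/\mu)\|x^0-x^*\|_D^2$.*

The dependence on $N$ can also be removed without any growth condition.

**Corollary IV.3.** *Let $N\ge\sigma/c_0$. Use the residual start and schedule (5) with $\mu=\sigma$ and $\Gamma=c_0N/\sigma$. Put $\beta=s_1/(s_1+s_2+s_1s_2)$ and $\bar x_J=\frac1J\sum_{i=1}^J\big(\beta x^{2i-1}+(1-\beta)x^{2i}\big)$. Then*

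$$F(\bar x_J)-F^*\le C\sigma\|x^0-x^*\|_D^2/J.$$

### A. Example: orthogonal blocks

Let $H=D$ and $g=0$, and use the residual start. Write $x^k$ for the primal error and $Aw^k$ for the dual error. Then (4) becomes

$$x^k=\Big(1-\frac1N\Big)x^{k-1}-\Big(\frac1{\rho_k}-\frac1N\Big)w^{k-1},\qquad(N+\rho_k)w^k=Nw^{k-1}+\rho_kx^k.$$

For a constant penalty $\rho$, the characteristic polynomial is $(N-1)(1-\xi)^2+\xi^2-\rho\xi(1-\xi)$. The spectral radius is smallest at $\rho=2\sqrt{N-1}$, where it equals $1-1/(1+\sqrt{N-1})$. For $N=160$ this is about 30 iterations per digit, although the problem is perfectly conditioned.

Now use the penalty 1 followed by a penalty tending to infinity. In the limit, the pair maps $(x,w)=(x,x)$ to $(x,x)/(N+1)$. For $N=160$ this gains more than two digits in two iterations.

## V. Complexity analysis

The two parts combine as follows.

**Theorem V.1.** *Let $0<\mu\le\frac12$, $\sigma\ge2$, $N\ge\sigma/c_0$, $\Gamma\ge1$ and $0<\varepsilon\le\min\{\mu/\sigma,10^{-10}\}$. Consider LASSO instances of any dimension that satisfy (2), and satisfy (3) on $\{F\le F(0)\}$. Run Algorithm 1 from the residual start at $x^0=0$. For the best penalty rule of range $\Gamma$, the worst-case number of iterations needed to reach $\|x^k-x^*\|_D\le\varepsilon\|x^*\|_D$ is*

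$$\Theta\left(\sqrt{(\sigma+N/\Gamma)/\mu}\;\log(1/\varepsilon)\right).$$

*Proof.* The lower bound is Theorem III.3 with $V=0$. For the upper bound, apply Theorem IV.2 with $\min\{\Gamma,c_0N/\sigma\}$ in place of $\Gamma$. Its prefactor $C\sqrt{1+\sigma/\mu}$ is at most $C\varepsilon^{-1/2}$. ∎

TABLE I: optimal worst-case iterations per digit as $\varepsilon\to0$, in the setting of Theorem V.1

| penalties allowed | order |
|---|---|
| constant | $\sqrt{N/\mu}$ |
| type $(1,V)$ with $V$ fixed | $\sqrt{N/\mu}$ |
| range $\Gamma\le N/\sigma$ | $\sqrt{N/(\mu\Gamma)}$ |
| range $\Gamma\ge N/\sigma$ | $\sqrt{\sigma/\mu}$ |

Alternation adds no communication. With equal blocks, each iteration uses $O(mn/N)$ operations per node for matrix-vector products, one all-reduce of $m$ numbers, and one local problem in $n/N$ variables. After division by $\rho_k$, that local problem has the same quadratic term $A_j^\top A_j$ for both penalties. Our bounds count iterations and do not include the cost of the local solves.

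## VI. Conclusion

The poor scaling reported in [1] is unavoidable in the worst case for ADMM with a constant penalty, or with penalties of bounded total change. It disappears when the penalty alternates over a range of order $N/\sigma$, and Theorem V.1 gives the exact order for every intermediate range.

These results concern the square loss and unrelaxed ADMM with a common scalar penalty. The optimal schedule needs bounds on $\sigma$ and $\mu$. The constant $c_0$ from our proof is small, so the general theorem does not certify a speedup at the cluster sizes of [1]. We report no numerical experiments.

## Supplementary material

Here $|\cdot|$ denotes the norm of a single vector, and $|x|_G^2=x^\top Gx$ for $G\succeq0$.

### A. Proof of Proposition III.1

The zero start gives $x^1=0$.

(a) Suppose that $k\ge2$ and $x^1=\dots=x^{k-1}=0$. Then $y^{k-1}=-\theta b$ with $0\le\theta\le\min\{1,(k-1)\rho/N\}$. The point $x^k=0$ satisfies (4) with $u^k=(\theta+s_k(1-\theta))A^\top b$. This is a subgradient at 0, because $\|u^k\|_\infty\le k\rho\|A^\top b\|_\infty/N\le\lambda$. The local problems have unique solutions, so $x^k=0$.

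(b) Since $F^*\le F(0)$, we have $|Ax^*|\le2|b|$. Suppose that the claimed bound on $k$ fails. Let $2\le i\le k$, and assume inductively that $|Ax^l|\le|b|$ for $l<i$. Then $|y^{i-1}|\le2|b|\min\{1,\sum_{l<i}s_l\}$.

Take the inner product of the first equation in (4) with $x^i$. Using $\langle u^i,x^i\rangle\ge0$ and (2), we obtain

$$N|x^i|_D\le N|x^{i-1}|_D+\sqrt\sigma\,\big(4+2(i-1)\Gamma\big)|b|.$$

Summing gives $|Ax^i|\le3\sigma\Gamma i^2|b|/N<|Ax^*|/2\le|b|$, which continues the induction. Hence $|Ax^k|<|Ax^*|/2$, contrary to the hypothesis. ∎

### B. Centering

In the remaining proofs we replace $x,y,u$ by $x-x^*$, $y-y^*$, $u+A^\top y^*$. We also replace $g(x)$ by $g(x^*+x)-g(x^*)+\langle y^*,Ax\rangle$. Then $g\ge0=g(0)$, and the objective gap at $x$ is $g(x)+\frac12|x|_H^2$. With $Q=ND-H$, equations (4) become

$$Q(x^k-x^{k-1})+Hx^k+(t_k-1)A^\top y^{k-1}+t_ku^k=0,\qquad(1+s_k)y^k=y^{k-1}+s_kAx^k.\tag{7}$$

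### C. Proofs of Lemma III.2 and Theorem III.3

*Proof of Lemma III.2.* We may assume $\eta>0$. Put $\omega=\sqrt{\eta\Gamma}$, $X_i=\max_{l\le i}|x^l|$ and $U_i=\sum_{l=1}^is_lX_l$. Since $|w^i|\le\min\{X_i,U_i\}$,

$$X_i\le(1+2\eta)X_{i-1}+\eta t_iU_{i-1}+|\phi_i|.$$

Let $Y_0=0$ and $Y_i=\eta NU_i/(\omega\bar\rho_i)$. Let $h_1=1$ and $h_i=\max\{1,\bar\rho_{i-1}/\bar\rho_i\}$ for $i\ge2$. Then

$$\eta t_iU_{i-1}\le\omega h_iY_{i-1},\qquad Y_i\le h_iY_{i-1}+\omega X_i.$$

Because $1+2\eta\le1+2\omega^2\le e^{2\omega}$, these inequalities give

$$X_i+Y_i\le e^{3\omega}h_i\,(X_{i-1}+Y_{i-1}+|\phi_i|).$$

Iterate, and use $\prod_ih_i\le e^V$. ∎

*Proof of Theorem III.3.* We bound the error of $x^k$. The same argument applies to each earlier iterate.

*Step 1: the instance.* Choose $2(k+1)$ points $\zeta_h\in[\mu,\sigma]$ with positive weights $\omega_h$. They form two families, each of total weight $\frac12$:

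- the $k+1$ Chebyshev zeros for $[\mu,3\mu]$, with equal weights;
- the $k+1$ extreme points of the degree-$k$ Chebyshev polynomial for $[\mu,\sigma]$, with weights proportional to $|\ell_h(0)|$, where $\ell_h$ are the Lagrange basis polynomials of this family.

Let $\Pi=\mathbf 1\mathbf 1^\top/N\in\mathbb R^{N\times N}$ and

$$H=\bigoplus_h\Big(\zeta_h\Pi+\frac{N-\zeta_h}{N-1}(I-\Pi)\Big),\qquad A=H^{1/2}.$$

Node $j$ receives the $j$th column of every summand. Each summand has unit diagonal, so $D=I$. Since $(N-\zeta_h)/(N-1)\in[\frac12,\frac43]$, we have $\mu I\preceq H\preceq\sigma I$.

Let $x^*$ equal $R\sqrt{\omega_h/N}\,\mathbf 1$ on summand $h$, where $R>0$ is chosen below. Let $b=Ax^*+\lambda A^{-1}\mathbf 1$. Then $x^*$ is the LASSO solution and $|x^*|=R$.

*Step 2: the error polynomial.* Define $P_0=W_0=1$ and

$$P_i=(1-\zeta/N)P_{i-1}-(t_i-1)(\zeta/N)W_{i-1},\qquad(1+s_i)W_i=W_{i-1}+s_iP_i.$$

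The polynomial $P=P_k$ has degree at most $k$. It satisfies $P(0)=1$ and $P'(0)=-\tau$, where $\tau=\sum_{i\le k}1/\rho_i$.

Subtracting $\prod_{l\le i}(1+s_l)^{-1}$ from $W_i$ puts this recursion in the form of Lemma III.2, with $|\phi_i|\le(t_i+1)|\zeta|/N$. Since $1+k\eta\le e^{k\sqrt\eta}$ for $\eta\ge0$, we obtain

$$|P(\zeta)|\le(1+|\zeta|\tau)\,e^{V+4k\sqrt{|\zeta|\Gamma/N}}\qquad(\zeta\in\mathbb C).\tag{8}$$

In centered variables, $y^i=Aw^i$ with $w^0=x^0=-x^*$, and $|u^i|\le2\lambda\sqrt n$. By (7), the vector $x^k+P(H)x^*$ is generated by the recursion of Lemma III.2 with $L=H/N$, zero initial data and $\phi_i=-u^i/\rho_i$. Therefore

$$|x^k|\ge R\,\mathcal M-2\lambda\sqrt n\,\tau\,e^{V+3k\sqrt{\sigma\Gamma/N}},\qquad\mathcal M^2:=\sum_h\omega_hP(\zeta_h)^2.\tag{9}$$

*Step 3: the first family.* Expand $P(\zeta)=\sum_{l\le k}a_l\mathsf T_l(\zeta/\mu-2)$ in Chebyshev polynomials. The mean of $P^2$ over the first family is $a_0^2+\frac12\sum_{l\ge1}a_l^2$. Hence $|a_l|\le2\mathcal M$.

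If a polynomial is bounded by $G$ on the ellipse with foci $\pm1$ and semiaxis sum $r$, its $l$th Chebyshev coefficient has modulus at most $2Gr^{-l}$ [21, Thm. 8.1]. For $r=196$, the corresponding ellipse in the $\zeta$-plane lies in $|\zeta|\le101\mu$. By (8) we may take

$$G=101(1+\mu\tau)e^{V+41k\sqrt{\mu\Gamma/N}}.$$

The geometric mean of the two coefficient bounds is $|a_l|\le2\sqrt{\mathcal MG}\,14^{-l}$. On the disk $|\zeta|\le\mu$ we have $|\mathsf T_l(\zeta/\mu-2)|\le7^l$, so $|P|\le4\sqrt{\mathcal MG}$ there. By Cauchy's estimate, the maximum of $|P|$ on that disk is at least $\max\{1,\mu\tau\}\ge(1+\mu\tau)/2$. Thus

$$\mathcal M\ge\frac{1+\mu\tau}{6464}\,e^{-V-41k\sqrt{\mu\Gamma/N}}.\tag{10}$$

*Step 4: the second family.* Here $1=P(0)=\sum_h\ell_h(0)P(\zeta_h)$. The signs of $\ell_h(0)$ alternate, as do the values $\pm1$ of the Chebyshev polynomial at these points. Since $\sigma/\mu\ge4$,

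$$\sum_h|\ell_h(0)|=\mathsf T_k\Big(\frac{\sigma+\mu}{\sigma-\mu}\Big)\le e^{4k\sqrt{\mu/\sigma}}.$$

The Cauchy–Schwarz inequality now gives

$$\mathcal M\ge2^{-1/2}e^{-4k\sqrt{\mu/\sigma}}.\tag{11}$$

*Step 5: the choice of $R$.* By (10), the subtracted term in (9) is at most $R_0\mathcal M$, where $R_0$ depends on neither the penalties nor $R$. Take $R>2R_0$, so that $|x^k|\ge R\mathcal M/2$. The theorem follows from (10), (11) and $\min\{\Gamma/N,1/\sigma\}\le2/(\sigma+N/\Gamma)$. ∎

### D. An averaging kernel

For square-summable vector sequences indexed by $\mathbb Z$, write $h^-_i=h_{i-1}$, $\Delta h=h-h^-$, $\langle h,v\rangle=\sum_i\langle h_i,v_i\rangle$ and $\|h\|^2=\langle h,h\rangle$. Summation by parts gives

$$\langle\Delta h,v^-\rangle=-\langle h,\Delta v\rangle,\qquad\langle\Delta h,h\rangle=\tfrac12\|\Delta h\|^2.\tag{12}$$

A subscript $Q$ or $H$ on any of these forms means that the vector inner product is weighted by that matrix.

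**Lemma D.1.** *For each $\alpha\in(0,1)$ there are $B\ge1$ and weights $\kappa_l\ge0$, $l\in\mathbb Z$, with $\sum_l\kappa_l\le\alpha$ and $\sum_l|l|\kappa_l\le B$, such that the following holds. Let $Kh=\kappa*h$ and $\Phi(h)=\langle\Delta h,h-Kh\rangle$. Then $\Phi(h)$ is the integral of $|\hat h|^2$ against a fixed nonnegative weight, and*

$$\Phi(h)\le\tfrac12\|\Delta h\|^2,\qquad\Phi(h)\le B\,\Phi(\Delta h),\qquad\sup_i|\Delta h_i|^2\le4\Phi(h)+2\alpha^2\sup_i|h_i|^2.$$

*Proof.* Fix a smooth even function $\chi_0:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi$ be its inverse Fourier transform. For $0<\theta_0\le1$, the function $\chi(\theta)=\chi_0(\theta/\theta_0)$ on $[-\pi,\pi]$ has Fourier coefficients $\check\chi_l=\theta_0\varphi(\theta_0l)$.

Put $\psi_l=\check\chi_l-\check\chi_{l-1}$ and $\kappa_l=\max\{\psi_l,0\}$. For small $\theta_0$ we have $\sum_l|\psi_l|\le\theta_0\int|\varphi'|\le\alpha$. Also $\sum_l|l\psi_l|<\infty$, since $\varphi$ is a Schwartz function.

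Let $m_l=\sum_i\langle\Delta h_i,h_{i-l}\rangle$. Both $m_l$ and $\psi_l$ are first differences of even sequences, so both change sign under $l\mapsto1-l$. Hence

$$\langle\Delta h,Kh\rangle=\sum_l\kappa_lm_l=\tfrac12\sum_l\psi_lm_l=\tfrac12\langle\Delta h,\check\chi*\Delta h\rangle.$$

By (12) and Parseval's identity,

$$\Phi(h)=\frac1{4\pi}\int_{-\pi}^{\pi}(1-\chi)\,|\widehat{\Delta h}|^2\,d\theta.$$

This proves the integral representation and the first inequality. The second holds for large $B$, because $|1-e^{-\mathrm i\theta}|\ge2\theta_0/\pi$ wherever $\chi\ne1$. The third follows from $\|\Delta h-\psi*h\|^2\le2\Phi(h)$ and $|(\psi*h)_i|\le\alpha\sup_l|h_l|$. ∎

### E. Proof of Lemma IV.1

Let $\alpha\le\frac1{10}$ be a small constant, to be fixed in Step 5. Until then, no constant $C$ depends on $\alpha$. Take $K$ and $B$ from Lemma D.1 and set $c_0=(\alpha/B)^2$. Define

$$\delta=\sigma\Gamma/N,\qquad T=t_1+t_2,\qquad S=s_1+s_2+s_1s_2,\qquad\beta=s_1/S\le\tfrac12.$$

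Then $B\sqrt\delta\le\alpha$ and $s_1\le s_2=\sqrt{\mu\Gamma/N}\le\alpha$. Moreover,

$$\tfrac N2D\preceq Q\preceq ND,\qquad H\preceq\tfrac{2\delta}\Gamma Q,\qquad\tfrac N{2\mu}\le\tfrac TS\le\tfrac N\mu,\qquad TS=(\Gamma+1)\big(1+\tfrac1\Gamma+s_1\big)\le6\Gamma.\tag{13}$$

The energy $E_i=|x^{2i}|_Q^2+\frac TS|y^{2i}|^2$ therefore lies between $\frac N2e_{2i}^2$ and $Ne_{2i}^2$.

*Step 1: one pair of iterations.* Write

$$p_i=x^{2i-1},\quad q_i=x^{2i},\quad d_i=q_i-p_i,\quad r_i=q_i-\beta d_i,\quad y_i=y^{2i}.$$

By (7), $(1+S)y_i=y_{i-1}+SAr_i$. Let $\gamma=(1-s_2)/(\Gamma(1+s_1))$, so that $1-2\alpha\le\Gamma\gamma\le1$. Eliminating $y^{2i-1}$ from (7) gives

$$\begin{aligned}
-t_1u^{2i-1}&=Q(p_i-x^{2i-2})+Hp_i+(t_1-1)A^\top y_{i-1},\\
-t_2u^{2i}&=Qd_i+Hq_i+\gamma Hp_i+(t_2-1-\gamma)A^\top y_{i-1}.
\end{aligned}\tag{14}$$

Put $U_i=t_1u^{2i-1}+t_2u^{2i}$, $a=2+\gamma$ and $T_0=T-a\in[T/2,T]$. Adding the two equations gives

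$$-U_i=Q(x^{2i}-x^{2i-2})+T_0A^\top y_{i-1}+aHr_i+a'Hd_i,\tag{15}$$

where $a'=\beta-(1+\gamma)(1-\beta)$ satisfies $|a'|\le2$.

We next show that $U_i/T$ is an approximate subgradient at $r_i$. The numbers

$$b_1=g(q_i)-g(p_i)-\langle u^{2i-1},d_i\rangle,\qquad b_2=g(p_i)-g(q_i)+\langle u^{2i},d_i\rangle$$

are nonnegative, and $g(r_i)\le\beta g(p_i)+(1-\beta)g(q_i)$. For any $v$, the subgradient inequalities then give $\langle u^{2i-1},r_i-v\rangle\ge g(r_i)-g(v)-b_1$ and $\langle u^{2i},r_i-v\rangle\ge g(r_i)-g(v)-b_2$. Since $t_2\le t_1$,

$$\langle U_i,r_i-v\rangle\ge T\big(g(r_i)-g(v)\big)-\eta_i,\qquad\eta_i:=t_1\langle u^{2i}-u^{2i-1},d_i\rangle.\tag{16}$$

Subtracting $\Gamma$ times the second equation of (14) from the first gives

$$t_1(u^{2i}-u^{2i-1})=Q(x^{2i}-x^{2i-2})-(\Gamma+1)Qd_i-\Gamma Hq_i+(1-\Gamma\gamma)Hp_i+(\Gamma+\Gamma\gamma-1)A^\top y_{i-1}.$$

Therefore

$$\eta_i\le\langle x^{2i}-x^{2i-2},d_i\rangle_Q-(\Gamma+1)|d_i|_Q^2+\Gamma|d_i|_H\big(2|r_i|_H+|d_i|_H+|y_{i-1}|\big).\tag{17}$$

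*Step 2: the comparison points.* Fix $J\ge1$, and redefine $q_i,r_i,d_i$ to be zero for $i\notin\{1,\dots,J\}$. Define $w_i=0$ for $i\le0$ and $(1+S)w_i=w_{i-1}+Sr_i$ for $i\ge1$. Then

$$\Delta w=S(r-w),$$

and $w$ is the convolution of $r$ with a nonnegative kernel of mass 1.

Let $f_i=(1+S)^{-i}y^0$ for $i\ge0$ and $f_i=0$ for $i<0$. Then $y_i=Aw_i+f_i$ for $0\le i\le J$. We use this formula to redefine $y_i$ for all other $i$. In particular, $y_i=(1+S)^{J-i}y_J$ for $i\ge J$.

Put $\nu=(\Gamma-1)/(\Gamma+1)$, $M=I-\nu K$, and

$$v=\nu Kr+\alpha w^-,\qquad\xi=Q\Delta q+T_0A^\top y^-+aHr+a'Hd.$$

Thus $r-v=Mr-\alpha w^-$. The sequence $v$ is the convolution of $r$ with a nonnegative kernel of mass at most $2\alpha$. Convexity and $g\ge0=g(0)$ give $\sum_ig(v_i)\le2\alpha\sum_ig(r_i)$.

Sum (16) over $1\le i\le J$ with $v=v_i$, and use (15). Since $\xi_i=0$ for $i\le0$, we obtain

$$\langle\xi,r-v\rangle+(1-2\alpha)T\sum_ig(r_i)\le\sum_{i=1}^J\eta_i+\langle x^0,r_1-v_1\rangle_Q-\sum_{i>J}\langle\xi_i,v_i\rangle.\tag{18}$$

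Define

$$\Psi(h)=\langle\Delta h,Mh\rangle=\nu\Phi(h)+\frac{\|\Delta h\|^2}{\Gamma+1}\ \ge\ \Phi(h),$$

and let

$$X=\Psi_Q(q),\qquad Y=(\Gamma+1)\|d\|_Q^2,\qquad Z=X+Y+\|r\|_H^2+T\|w\|_H^2+T\sum_ig(r_i).$$

Finally, let $\bar E=\max_{0\le i\le J}E_i$ and $\Lambda=Z+\bar E$. We call a term *negligible* if its modulus is at most $C(\alpha\Lambda+\sqrt{E_0\Lambda})$. The definitions and (13) give

$$\begin{gathered}
\|\Delta q\|_Q\|d\|_Q\le\sqrt{XY},\qquad\Gamma\|d\|_H\le2\alpha\sqrt\Lambda,\qquad T\|f\|^2\le2E_0,\qquad T\|y\|^2\le4\Lambda,\\
\sup_i|r_i|_Q\le2\sqrt\Lambda,\qquad\sup_i|v_i|_Q\le4\alpha\sqrt\Lambda,\qquad\tfrac TS\sup_i|w_i|_H^2\le4\bar E.
\end{gathered}\tag{19}$$

*Step 3: the right side of (18).* By (17) and (19),

$$\sum_{i=1}^J\eta_i\le\sqrt{XY}-Y+|x^0|_Q|d_1|_Q+\Gamma\|d\|_H\big(2\|r\|_H+\|d\|_H+\|y\|\big).$$

The last two terms are negligible, and so is $\langle x^0,r_1-v_1\rangle_Q$. For the tail,

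$$\Big|\sum_{i>J}\langle\xi_i,v_i\rangle\Big|\le|q_J|_Q|v_{J+1}|_Q+\alpha T\|y\|\|w\|_H+T|y_J|\sum_{i>J}|(Kr)_i|_H.$$

The first two terms are negligible by (19). In the third, $T|y_J|\le\sqrt{TS\bar E}\le\sqrt{6\Gamma\Lambda}$ and

$$\sum_{i>J}|(Kr)_i|_H\le\sum_{l\ge1}l\kappa_l\,\sup_i|r_i|_H\le2B\sqrt{2\delta\Lambda/\Gamma}.$$

Their product is at most $7\alpha\Lambda$. So the right side of (18) is at most $\sqrt{XY}-Y$ plus a negligible term.

*Step 4: the left side of (18).* We substitute $y=Aw+f$ in $\xi$ and treat its parts in turn.

(i) *The part $Q\Delta q$.* Since $r=q-\beta d$,

$$\langle\Delta q,Mr\rangle_Q\ge X-\tfrac{1+\alpha}2\sqrt{XY}.$$

By (12) and $\Delta w=S(q-w-\beta d)$,

$$-\langle\Delta q,w^-\rangle_Q=\langle w,\Delta w\rangle_Q+\langle q-w,\Delta w\rangle_Q\ge\tfrac S2\|q-w\|_Q^2-\tfrac S2\|d\|_Q^2.$$

Up to negligible terms, this part contributes at least $X-\frac12\sqrt{XY}+\frac{\alpha S}2\|q-w\|_Q^2$.

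(ii) *The part $T_0Hw^-$.* Since $r=w+\Delta w/S$, identity (12) gives

$$\langle w^-,Mr\rangle_H=\langle w,Mw\rangle_H-\frac{1+S}S\,\Psi_H(w).$$

We have $(1+S-e^{-\mathrm i\theta})\hat w=S\hat r$ and $|1+S-e^{-\mathrm i\theta}|^2=S^2+(1+S)|1-e^{-\mathrm i\theta}|^2$. Hence $(1+S)|\widehat{\Delta w}|_H^2\le S^2|\hat r|_H^2$ at every frequency. Using $\Phi_H(w)\le B\Phi_H(\Delta w)$, we obtain

$$T_0\frac{1+S}S\,\Psi_H(w)\le TSB\,\Phi_H(r)+\frac{TS}{\Gamma+1}\|r\|_H^2.$$

By (13), the first term on the right is at most $12B\delta\,\Phi_Q(r)\le24B\delta(X+Y)$, which is negligible. The terms $T_0\langle w,Kw\rangle_H$ and $\alpha T_0\|w\|_H^2$ are negligible too. Up to such terms, this part contributes at least

$$\tfrac T2\|w\|_H^2-\big(1+\tfrac1\Gamma+s_1\big)\|r\|_H^2.$$

(iii) *The part $aHr+a'Hd$.* We have $\|v\|_H\le2\alpha\|r\|_H$. By (19), this part contributes $a\|r\|_H^2$ up to negligible terms. It covers the loss in (ii), because $a-(1+\frac1\Gamma+s_1)\ge1-3\alpha$.

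(iv) *The part $T_0A^\top f^-$.* By (12), its contribution is

$$T_0\langle f^-,A(Mw-\alpha w^-)\rangle-\frac{T_0}S\langle\Delta f,AMw\rangle.$$

Here $\Delta f_0=y^0$ and $\Delta f_i=-Sf_i$ for $i\ge1$. The modulus is thus at most $CT\|f\|\|w\|_H+2\frac TS|y^0|\sup_i|w_i|_H$, which is negligible by (19).

*Step 5: conclusion.* We have $X+Y-\frac32\sqrt{XY}\ge\frac14(X+Y)$. Steps 3 and 4 therefore turn (18) into

$$\tfrac14Z+\tfrac{\alpha S}2\|q-w\|_Q^2\le C\big(\alpha\Lambda+\sqrt{E_0\Lambda}\big).\tag{20}$$

It remains to control $\bar E$. Since $q_J=-\Delta q_{J+1}$, Lemma D.1 gives $|q_J|_Q^2\le4X+2\alpha^2\bar E$. The geometric tail of $w$ gives $|w_J|_H^2\le2S\|w\|_H^2$. Hence

$$E_J\le4Z+2E_0+2\alpha^2\bar E.$$

If $E_J=\bar E$, this inequality and (20) imply

$$\Lambda\le C\big(\alpha\Lambda+\sqrt{E_0\Lambda}\big).\tag{21}$$

Now fix $\alpha$ so that $C\alpha\le\frac18$ in both (20) and (21). Then $E_J\le CE_0$ at every index $J$ where the running maximum is attained. It follows that $E_i\le CE_0$ for all $i$, which is the first claim.

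For arbitrary $J$, inequalities (19) and (20) now give

$$Z+T\|y\|^2+S\|q-w\|_Q^2\le CE_0.\tag{22}$$

For $i\le J$, the point $w_i$ does not depend on $J$. Put $\hat x_i=x^*+w_i$. Since $\sum_ig(w_i)\le\sum_ig(r_i)$, we have $T\sum_{i=1}^J(F(\hat x_i)-F^*)\le Z$. Divide (22) by $NS$, use (13) and $S\ge\sqrt{\mu\Gamma/N}$, and let $J\to\infty$. This proves (6). ∎

### F. Proofs of Theorem IV.2 and Corollary IV.3

*Proof of Theorem IV.2.* Let $J=\lceil16C\sqrt{N/(\mu\Gamma)}\rceil$, with $C$ from (6). Some term of (6) with $i\le J$ is at most $e_0^2/16$. For this $i$, condition (3) applies to $\hat x_i$. In the original variables,

$$e_{2i}^2\le\frac{4(F(\hat x_i)-F^*)}\mu+2|x^{2i}-\hat x_i|_D^2+\frac{|y^{2i}-y^*|^2}\mu\le\frac{e_0^2}4.$$

The schedule has period two, and the growth assumption remains valid when $e_0$ decreases. We can therefore repeat the argument from iteration $2i$, with each halving taking at most $J$ pairs. The first claim of Lemma IV.1 bounds the even iterates between halvings. Thus $e_{2i}\le C2^{-\lfloor i/J\rfloor}e_0$ for all $i$, which is the stated rate.

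For the residual start, $\mu e_0^2=\mu|x^0-x^*|_D^2+|x^0-x^*|_H^2$. By (2), this gives the stated bound on $e_0$. If (3) holds on $\{F\le F(x^0)\}$, each of the two terms is at most $2(F(x^0)-F^*)$. That level set then contains the one required. ∎

*Proof of Corollary IV.3.* Here $S\ge\sqrt{c_0}$, and $Ar_i=y_i+(y_i-y_{i-1})/S$. By (22) and (13),

$$\sum_{i=1}^J\Big(g(r_i)+\tfrac12|r_i|_H^2\Big)\le\frac{CE_0}T\le C\sigma e_0^2.$$

In the original variables, $e_0^2\le2|x^0-x^*|_D^2$ and $\bar x_J=x^*+\frac1J\sum_{i=1}^Jr_i$. The convexity of $F$ completes the proof. ∎
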